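\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\sroel}{\mathcal{SROEL}(\sqcap,\times)}
\newcommand{\sroelrt}{\sroel^{\mathbf{R}}\tip}
\newcommand{\elbot}{\mathcal{EL}^{\bot}}
\newcommand{\cmin}{\models_{c\_min}}
\newcommand{\cfix}{\models_{c\_fix}}
\newcommand{\pfix}{\prec_{\mathit{fix}}}
\newcommand{\rn}[1]{\mathsf{#1}}
\newcommand{\On}{\mathit{On}}
\newcommand{\dia}[1]{\langle #1\rangle}

\begin{document}

\title{Minimal Entailment in $\mathcal{SROEL}$ with Typicality:
from the Polynomial Hierarchy to Third-Order Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimal Entailment in $\mathcal{SROEL}$ with Typicality}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of instance checking under the minimal canonical model semantics in $\sroelrt$, a low complexity description logic extended with a typicality operator $\tip$. Giordano and Theseider Dupr\'e proved the problem $\Pi^P_2$-hard. We show that it is undecidable, and in fact complete for the level $\Pi^2_2$ of third-order arithmetic. Hardness holds for one fixed $\elbot$ TBox with free occurrences of $\tip$, an empty RBox and the fixed query $\tip(\top)(a)$. If the models being compared must also agree on roles, the problem becomes many-one equivalent to validity in full second-order logic. Hardness for simple knowledge bases had been left open. For these, and for queries in which $\tip$ may occur under existential restrictions, we prove $\Sigma^0_1$-completeness when arbitrary role chains are allowed, and \textsc{PSpace}-hardness when the RBox is empty.
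\end{abstract}

\section{Introduction}

Ontologies often have to describe properties that admit exceptions, and many nonmonotonic Description Logics (DLs) have been designed for this purpose. Some are based on circumscription \cite{BLW09,BFS11}. Others adapt the ranked models and the rational closure of Lehmann and Magidor \cite{LM92} to DLs \cite{BHM08,CS10,GGOP15}. In the second group, a typicality operator $\tip$ selects the instances of a concept that have the least rank. Nonmonotonic conclusions are drawn from the \emph{minimal canonical} models of a knowledge base (KB), which realize all consistent combinations of concepts and keep ranks as low as possible \cite{GGOP15}.

Giordano and Theseider Dupr\'e \cite{GTD18} studied this semantics for $\sroelrt$, the extension with typicality of Kr\"otzsch's logic $\sroel$ \cite{Kr10}, on which OWL EL is based. They proved that instance checking is polynomial under rational entailment and $\Pi^P_2$-hard under minimal entailment. They gave no upper bound for the latter problem. They also asked whether a similar hardness proof exists for \emph{simple} KBs, whose defeasible axioms have the form $\tip(C)\sqsubseteq D$. To our knowledge, their lower bound has not been improved since.

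In this paper we find the exact degree of minimal entailment. It is $\Pi^2_2$-complete (Theorem~\ref{thm:main}), and so lies outside the arithmetical and the analytical hierarchy. The lower bound uses only conjunction, existential restriction, $\top$, $\bot$ and $\tip$, with typicality occurring freely in inclusions. The RBox is empty, the TBox and the query are fixed, and only an ABox of atomic assertions varies. The same construction gives a KB which minimally entails $\tip(\top)(a)$ if and only if the Continuum Hypothesis holds.

The preference relation of \cite{GTD18} preserves the extensions of concepts, but lets roles change. This detail affects the degree. If roles are preserved too, minimal entailment is many-one equivalent to second-order validity (Theorem~\ref{thm:fix}).

We then answer the question on simple KBs (Theorem~\ref{thm:simple}). As in the reduction of \cite{GTD18}, our queries contain $\tip(\top)$ under an existential restriction. With role chains, not required to be regular, minimal entailment from simple KBs is $\Sigma^0_1$-complete. Without any role axioms it is still \textsc{PSpace}-hard.

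\section{The logic $\sroelrt$}\label{sec:logic}

We recall the definitions from \cite{GTD18}. The sets $N_C$, $N_R$, $N_I$ of concept, role and individual names may be finite (and then part of the input) or countably infinite. Our results hold in both cases. \emph{Non-extended concepts} $C$ and \emph{extended concepts} $E$ are given by
\begin{align*}
C &:= A \mid \top \mid \bot \mid C\sqcap C \mid \exists r.C \mid \exists r.\mathit{Self} \mid \{a\},\\
E &:= C \mid \tip(C) \mid E\sqcap E \mid \exists r.E .
\end{align*}
A KB has three finite components. The TBox consists of inclusions $E\sqsubseteq E'$, and the ABox of assertions $E(a)$ and $r(a,b)$. The RBox consists of axioms
\[
r\sqsubseteq s,\qquad r\circ r'\sqsubseteq s,\qquad r\sqcap r'\sqsubseteq s,\qquad E\times E'\sqsubseteq r,\qquad r\sqsubseteq E\times E'.
\]
The use of roles is restricted as in \cite{Kr10}. Those restrictions concern $\mathit{Self}$, role conjunctions and ranges; role chains need not be regular. We speak of $\elbot$ when nominals and $\mathit{Self}$ are absent. A KB is \emph{simple} if $\tip$ occurs only in inclusions $\tip(C)\sqsubseteq D$ with $D$ non-extended.

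\begin{definition}
An \emph{interpretation} $\M=\langle\Delta,<,\cdot^I\rangle$ is a classical DL interpretation together with an irreflexive, transitive, well-founded and modular relation $<$ on $\Delta$. The concept $\tip(C)$ denotes the set of $<$-minimal elements of $C^I$. All other constructors and all axioms have their classical meaning.
\end{definition}

The \emph{rank} $k_\M(x)$ is the height of $x$ in $<$. Thus $x<y$ iff $k_\M(x)<k_\M(y)$, and $\tip(\top)$ denotes the set of elements of rank $0$. Any function $k:\Delta\to\mathbb N$ induces such an order, whose rank function is pointwise at most $k$. We often specify $<$ by giving such a function. For a binary relation $r$, we write $r(x)$ for the set of $r$-successors of $x$.

A \emph{query} $F$ is a concept inclusion or an assertion. It is \emph{rationally entailed} by $K$ if it holds in all models of $K$. Instance checking and subsumption under rational entailment are decidable in polynomial time \cite[Sect.~4]{GTD18}. We use this result only for the upper bound in Theorem~\ref{thm:simple}.

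\section{Minimal entailment}\label{sec:min}

Given $K$ and $F$, let $\mathcal S$ consist of the non-extended concepts and subconcepts occurring in them, and of their complements. A subset of $\mathcal S$ is \emph{consistent} if its members have a common instance in some model of $K$. A model of $K$ is \emph{canonical} if the members of each consistent subset have a common instance in it.

\begin{definition}[\cite{GTD18}]
We write $\M'\prec\M$ if the two interpretations have the same domain, give the same extension to every non-extended concept, and satisfy $k_{\M'}\le k_\M$ pointwise and $k_{\M'}\ne k_\M$. A model $\M$ of $K$ is \emph{minimal} if $K$ has no model $\M'\prec\M$. We write $K\cmin F$ if $F$ holds in all minimal canonical models of $K$.
\end{definition}

We also consider the relation $\M'\pfix\M$, which further requires the two interpretations to agree on all names, role names included. It gives the notions of \emph{fix-minimal} model and of entailment $K\cfix F$. Every minimal model is fix-minimal. Both preference relations preserve canonicity, so it makes no difference whether we minimize among all models or among the canonical ones.

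A set of natural numbers is $\Sigma^2_2$ if it has the form
\[
\{m : \exists\mathcal X\,\forall\mathcal Y\;\eta(m,\mathcal X,\mathcal Y)\},
\]
where $\mathcal X,\mathcal Y$ range over subsets of $\mathcal P(\mathbb N)$ and $\eta$ quantifies only over numbers and sets of numbers. The complements of these sets are the $\Pi^2_2$ sets. Completeness refers to computable many-one reductions. The set of true $\Sigma^2_2$ sentences is $\Sigma^2_2$-complete, since a satisfaction relation for $\eta$ can be universally quantified together with $\mathcal Y$. True second-order arithmetic reduces to it and to its complement. Second-order logic is always taken with its full semantics.

The upper bounds rest on two lemmas. The first is a form of the small rank theorem of \cite{GTD16}.

\begin{lemma}\label{lem:rank}
Let $t$ be the number of typicality concepts in $K$. Every model $\M$ of $K$ can be turned into a model with ranks at most $t$ by lowering ranks only. Hence all ranks in a fix-minimal model are at most $t$.
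\end{lemma}
\begin{proof}
For each nonempty $C$ such that $\tip(C)$ occurs in $K$, take the least rank of an instance of $C$. List the distinct values as $\rho_0<\rho_1<\cdots$, and let $k'(x)$ be the number of $i$ with $\rho_i<k_\M(x)$. Then $k'\le k_\M$ and $k'\le t$. If $\rho_i$ is the least rank of $C$ and $x\in C^I$, then $k'(x)=i$ when $k_\M(x)=\rho_i$, and $k'(x)>i$ otherwise. So the extension of $\tip(C)$ is unchanged. \qed
\end{proof}

\begin{lemma}\label{lem:small}
If a minimal canonical model of $K$ falsifies $F$, then so does one of cardinality at most $2^{\aleph_0}$.
\end{lemma}
\begin{proof}
Let $\M=\langle\Delta,<,\cdot^I\rangle$ be such a model. The \emph{colour} of an element consists of its rank and the set of all non-extended concepts to which it belongs. There are at most $2^{\aleph_0}$ colours. Add a predicate for each of the finitely many ranks, and view $\M$ as a first-order structure in a countable language. All extended concepts are then first-order definable. By the L\"owenheim--Skolem theorem, there is an elementary substructure $\M_0$, with domain $\Delta_0$ of size at most $2^{\aleph_0}$, which contains an element of each colour occurring in $\M$. Its elements keep their colours. It is a canonical model of $K$ and falsifies $F$.

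Suppose that $\M_1\prec\M_0$ is a model of $K$, with interpretation function $I_1$. Choose a colour-preserving map $\pi:\Delta\to\Delta_0$ which is the identity on $\Delta_0$. Define $\M'$ on $\Delta$ by
\[
A^{I'}=\pi^{-1}(A^{I_1}),\qquad r^{I'}=\{(x,y):(\pi x,\pi y)\in r^{I_1}\},\qquad a^{I'}=a^I,
\]
and $k_{\M'}=k_{\M_1}\circ\pi$. Nominals are non-extended concepts, so $a^{I_1}=a^I$ and $\pi^{-1}(\{a^I\})=\{a^I\}$. Since $\pi$ is onto, induction gives $E^{I'}=\pi^{-1}(E^{I_1})$ for every extended concept $E$. Each of the forms of axiom in Section~\ref{sec:logic} therefore transfers from $\M_1$ to $\M'$. For non-extended $C$ we have $C^{I'}=\pi^{-1}(C^I\cap\Delta_0)=C^I$. Finally, $k_{\M'}\le k_\M$, with strict inequality at some element of $\Delta_0$. This contradicts the minimality of $\M$. Hence $\M_0$ is minimal. \qed
\end{proof}

\begin{proposition}\label{prop:upper}
For arbitrary $\sroelrt$ KBs and queries, the relation $\cmin$ is $\Pi^2_2$, and the relation $\cfix$ is many-one reducible to second-order validity.
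\end{proposition}
\begin{proof}
Consider interpretations with finite ranks whose domain is a subset of $\mathcal P(\mathbb N)$. Such an interpretation, together with the extensions of all extended concepts, is coded by a single subset of $\mathcal P(\mathbb N)$. Quantifiers over numbers and sets of numbers suffice to say that a code is correct, that it satisfies a given axiom, and that $\prec$ holds between two codes. They also suffice for canonicity: by Lemma~\ref{lem:rank} and the L\"owenheim--Skolem theorem, consistency of a subset of $\mathcal S$ is witnessed by a countable model with finite ranks. By Lemmas~\ref{lem:rank} and~\ref{lem:small}, $K\not\cmin F$ iff some $\mathcal X$ codes a canonical model of $K$ falsifying $F$, and no $\mathcal Y$ codes a model of $K$ preferred to it. This is a $\Sigma^2_2$ statement.

For $\cfix$, only the finitely many names in $K$ and $F$ matter. Write a second-order sentence saying that the universe is infinite, and that some subset of it carries a fix-minimal canonical model of $K$ with ranks at most $t$ which falsifies $F$. Consistency of a subset of $\mathcal S$ is expressed by the existence of a suitable model on another subset of the universe. The sentence is satisfiable iff $K\not\cfix F$. \qed
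\end{proof}

\section{Encoding second-order sentences in $\elbot$ with typicality}\label{sec:lower}

The lower bounds are obtained in two stages. We first replace a second-order sentence by finitely many tests on relational structures. We then build a KB in which the rank of an individual $a$ can be lowered exactly when one of the tests detects a fault.

\subsection{From sentences to tests}

A \emph{frame} $\F$ over a finite set $\mathcal R$ of role names is a nonempty set $W$ with a binary relation $r^\F$ for each $r\in\mathcal R$. A \emph{test} consists of a finite set of $\mathcal{ALC}$ inclusions over $\mathcal R$, whose concept names we call \emph{variables}, and a finite set of \emph{required} variables. A frame \emph{admits} a test if some valuation of the variables satisfies all its inclusions and makes all its required variables nonempty. A frame \emph{avoids} a set $\Theta$ of tests if it admits none of them.

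A relation on $W$ is \emph{tame} if $W$ has a partition into countable blocks such that each successor set lies within one block. A frame is tame if $|W|\le2^{\aleph_0}$ and all its relations are tame.

The next proposition follows the idea of Thomason's reduction of second-order logic to modal logic \cite{Th75}. We give a direct proof, because we also need tameness.

\begin{proposition}\label{prop:tests}
Let $\varphi$ be a universal second-order sentence whose non-logical symbols are binary relation symbols. One can compute a set $\mathcal R$ containing these symbols, and a finite set $\Theta$ of tests over $\mathcal R$, such that:
\begin{enumerate}
\item[(a)] every frame that avoids $\Theta$ satisfies $\varphi$;
\item[(b)] every model of $\varphi$ of cardinality $2^\lambda$, with $\lambda$ infinite, can be expanded to a frame that avoids $\Theta$. If $\lambda=\aleph_0$, the added relations can be chosen tame.
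\end{enumerate}
\end{proposition}
\begin{proof}
We add role names $\rn{bit},\rn{less},\rn{in},\rn{out}$. Call a structure \emph{standard} if, for some well-ordered set $\mathbb B\subseteq W$:
\begin{itemize}
\item $\rn{bit}$ is the identity on $\mathbb B$, and $\rn{less}$ relates each element of $\mathbb B$ to its predecessors;
\item $x\mapsto\rn{in}(x)$ is a bijection from $W$ onto $\mathcal P(\mathbb B)$, and $\rn{out}(x)=\mathbb B\setminus\rn{in}(x)$.
\end{itemize}
A structure of size $2^\lambda$ has a standard expansion with $|\mathbb B|=\lambda$.

\smallskip\noindent\emph{Step 1: a normal form.}
By Skolemization and unnesting of terms, $\neg\varphi$ is equivalent to a sentence
\[
\exists\bar Y\,\exists\bar f\,\forall x_1\dots x_{n-1}\Big(\bigwedge_l f_l(\bar u_l)=v_l\to\chi\Big).
\]
Here $\bar Y$ are relation variables, the $f_l$ are among the function variables $\bar f$, the $\bar u_l$ and $v_l$ are individual variables, and $\chi$ has no quantifiers and no function variables. For each $f$ take a relation variable $P_f$ with one more argument. We may assume that $n\ge3$ and that no relation variable has arity above $n$. Write $\forall^{\rn b}x_n\,\gamma$ for $\forall x_n(\rn{bit}(x_n,x_n)\to\gamma)$, and put
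\begin{align*}
\beta&:=\Big(\bigwedge_l\forall^{\rn b}x_n\big(P_{f_l}(\bar u_l,x_n)\leftrightarrow\rn{in}(v_l,x_n)\big)\Big)\to\chi,\\
\varepsilon&:=\Big(\forall^{\rn b}x_n\big(\rn{in}(x_1,x_n)\leftrightarrow\rn{in}(x_2,x_n)\big)\Big)\to x_1=x_2,\\
\psi&:=\exists\bar Y\,\exists\bar P\,\forall\bar x\,\beta .
\end{align*}
In a structure satisfying $\forall\bar x\,\varepsilon$, the sentence $\neg\varphi$ implies $\psi$: define $P_f(\bar u,b)$ as $\rn{in}(f(\bar u),b)$. A standard structure satisfies $\forall\bar x\,\varepsilon$, and in it $\psi$ implies $\neg\varphi$: let $f(\bar u)$ be the element whose $\rn{in}$-successors are the $b\in\mathbb B$ with $P_f(\bar u,b)$. By repeating last arguments, we now make all relation variables $n$-ary.

\smallskip\noindent\emph{Step 2: singletons.}
Put in $\Theta$ the following two tests, each with required variable $Y$:
\[
\{Y\sqsubseteq\exists\rn{less}.Y\},\qquad
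\{Y\sqsubseteq\exists\rn{in}.Z\sqcap\exists\rn{out}.Z,\ \ Z\sqcap\exists\rn{less}.Z\sqsubseteq\bot\}.
\]
A standard frame avoids the first by well-foundedness. It avoids the second because $Z$ would need two distinct elements of $\mathbb B$, and these are comparable. Conversely, in a frame avoiding the first test, $\rn{less}$ is irreflexive. If it also avoids the second, then $\rn{in}(x)\cap\rn{out}(x)=\emptyset$ for all $x$. Otherwise, take $Y=\{x\}$ and $Z=\{b\}$ for some $b$ in the intersection.

In the remaining tests we allow \emph{singleton variables} $O$, which must denote singletons. Such a test is put in $\Theta$ in a plain version: each $O$ is made required, and the inclusion
\[
O\sqsubseteq\forall\rn{in}.Z_O\sqcap\forall\rn{out}.\neg Z_O
\]
is added, with $Z_O$ fresh. If $\rn{in}$ and $\rn{out}$ are disjoint, a valuation with $O=\{x\}$ extends to the plain version by $Z_O=\rn{in}(x)$. In a standard frame, the added inclusion gives $\rn{in}(x)=Z_O\cap\mathbb B$ for all $x\in O$, so $O$ is a singleton. We may therefore use singleton variables in proving both (a) and (b).

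In particular, we can impose any universal first-order sentence over role names and equality. Its negation is a finite disjunction of existentially quantified conjunctions of literals, and each disjunct becomes a test. The literals $r(y,z)$, $\neg r(y,z)$, $y=z$ and $y\ne z$ become inclusions of $O_y$ in $\exists r.O_z$, $\neg\exists r.O_z$, $O_z$ and $\neg O_z$, respectively.

\smallskip\noindent\emph{Step 3: tuples.}
Add role names $p_1,\dots,p_n$. We impose that they are functions and that $z\mapsto\bar p(z)=(p_1z,\dots,p_nz)$ is a bijection from $W$ onto $W^n$. Functionality and injectivity are universal sentences. Totality and surjectivity amount to avoiding the tests
\[
\{O\sqsubseteq\neg\exists p_i.\top\}\quad(1\le i\le n),\qquad
\{\exists p_1.O_1\sqcap\dots\sqcap\exists p_n.O_n\sqsubseteq\bot\},
\]
where $O,O_1,\dots,O_n$ are singleton variables.

Add a role name $q$, and a role name $r_\alpha$ for each atom $\alpha$ of $\beta$ or $\varepsilon$. Impose the following definitions:
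\begin{align*}
q(z,z')&\leftrightarrow\textstyle\bigwedge_{k<n}p_kz'=p_kz\ \wedge\ \rn{bit}(p_nz',p_nz'),\\
r_\alpha(z,z')&\leftrightarrow\textstyle\bigwedge_{k\le n}p_kz'=p_{i_k}z
&&\text{if }\alpha=Y(x_{i_1},\dots,x_{i_n}),\\
r_\alpha(z,z')&\leftrightarrow z=z'\wedge\alpha(\bar p(z))
&&\text{otherwise.}
\end{align*}
In the second line, $Y$ is any of the relation variables $\bar Y,\bar P$. These definitions are universal sentences once the values of the $p_k$ are named by universally quantified variables.

\smallskip\noindent\emph{Step 4: translation.}
Translate an atom $\alpha$ to $\alpha^\circ=\exists r_\alpha.Y$ if it has relation variable $Y$, and to $\alpha^\circ=\exists r_\alpha.\top$ otherwise. Let $^\circ$ commute with the Boolean connectives, and let $(\forall^{\rn b}x_n\,\gamma)^\circ=\forall q.\gamma^\circ$. Identify subsets of $W$ with $n$-ary relations through $\bar p$. By induction, $z$ belongs to $\gamma^\circ$ iff $\bar p(z)$ satisfies $\gamma$. Add the tests
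\[
\{O\sqsubseteq\neg\varepsilon^\circ\},\qquad\{\top\sqsubseteq\beta^\circ\},
\]
where $O$ is a singleton variable. Avoiding the first means that $\forall\bar x\,\varepsilon$ holds. Avoiding the second means that $\psi$ fails. By Step~1, this proves (a).

For (b), take a standard expansion, choose a bijection $\bar p:W\to W^n$, and define $q$ and the $r_\alpha$ as in Step~3. By Step~1, $\psi$ fails, so all the tests are avoided. Let $\lambda=\aleph_0$. The successor sets of $\rn{bit},\rn{less},\rn{in},\rn{out}$ lie in the countable set $\mathbb B$. Those of the $p_k$ and the $r_\alpha$ have at most one element. Those of $q$ are countable, and any two are equal or disjoint. So all added relations are tame. \qed
\end{proof}

\subsection{From tests to knowledge bases}

Fix a finite set $\Theta$ of tests over $\mathcal R$. A \emph{literal} $L$ is a variable of $\Theta$ or its negation. By introducing a variable for each subconcept, we may assume that all inclusions in $\Theta$ have one of the forms
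\[
L_1\sqcap\dots\sqcap L_m\sqsubseteq\bot,\qquad L\sqsubseteq\exists r.L',\qquad\exists r.L'\sqsubseteq L .
\]
The set $J$ of \emph{modes} consists of the tests in $\Theta$ and of the pairs $(L,1)$ and $(L,2)$, for each literal $L$. The concept names of the KB, called \emph{sorts}, are $A$, $N$, $H$, a name $S_L$ for each literal, and a name $G_j$ for each mode. The role names are those of $\mathcal R$ and new names $g_0,g,h,s,s'$ and $c_Y$, for each variable $Y$.

Informally, a point of a frame is represented by a node, of sort $N$. The node has a handle, of sort $H$, from which its edges start. It also has a flag of sort $S_L$ for each literal $L$. Giving rank $0$ to that flag makes $L$ true at the point, and giving rank $0$ to $G_j$ switches mode $j$ on. We use the abbreviations
\begin{align*}
\tau&=\tip(\top), & \On_j&=\exists g.(G_j\sqcap\tau),\\
\dia{h}C&=\exists h.(H\sqcap C), & \dia{r}C&=\dia{h}\exists r.(N\sqcap C)\quad(r\in\mathcal R),\\
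\dia{L}C&=\exists c_Y.(S_L\sqcap C)\quad(L\in\{Y,\neg Y\}), & L^*&=\dia{L}\tau .
\end{align*}
Each mode $j$ has a set $\Gamma_j$ of inclusions and a set of \emph{required sorts}.
\begin{itemize}
\item Mode $(L,1)$ has required sort $N$ and the inclusions
\[
N\sqcap\tau\sqsubseteq\dia{L}\dia{h}\tau,\qquad N\sqcap\tau\sqcap\dia{h}\tau\sqsubseteq\bot .
\]
\item Mode $(L,2)$ has required sort $N$ and the inclusions
\[
N\sqcap\tau\sqsubseteq\dia{L}\tau\sqcap\dia{h}\tau,\qquad N\sqcap\tau\sqcap\dia{L}(\tau\sqcap\dia{h}\tau)\sqsubseteq\bot .
\]
\item Mode $\theta\in\Theta$ has required sort $S_Y$ for each required variable $Y$ of $\theta$. For every variable $Y$ it has the inclusions
\[
N\sqsubseteq\exists c_Y.\tau,\qquad N\sqcap Y^*\sqcap(\neg Y)^*\sqsubseteq\bot .
\]
For each inclusion $C\sqsubseteq D$ of $\theta$ it also has $N\sqcap C^*\sqsubseteq D^*$, where $^*$ commutes with $\sqcap$ and $\bot$, and $(\exists r.L)^*=\dia{r}L^*$.
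\end{itemize}
The first two kinds of mode detect flags that are shared by nodes with different handles. The TBox $\mathcal T_\Theta$ contains the following inclusions, for all modes $j$ and variables $Y$:
\begin{align}
&B\sqcap B'\sqsubseteq\bot &&\text{for distinct sorts }B,B',\label{k1}\\
&\top\sqsubseteq\exists g_0.A\sqcap\exists g.G_j\sqcap\exists c_Y.S_Y\sqcap\exists c_Y.S_{\neg Y},\label{k2}\\
&A\sqsubseteq\tip(A),\label{k3}\\
&B\sqcap\tau\sqsubseteq\exists g_0.(A\sqcap\tau) &&\text{for each sort }B,\label{k4}\\
&A\sqcap\tau\sqsubseteq\exists g.\tau,\label{k5}\\
&\On_j\sqcap C\sqsubseteq D &&\text{for }C\sqsubseteq D\text{ in }\Gamma_j,\label{k6}\\
&\On_j\sqcap\tip(B)\sqsubseteq\tau &&\text{for each required sort }B\text{ of }j.\label{k7}
\end{align}
We assume that $\Theta$ has at least one variable. We also add the tautology $\exists s.\exists s'.\tau\sqsubseteq\top$, so that $s$ and $s'$ belong to the signature.

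Let $\Lambda$ be a finite nonempty set of atoms $r(b,b')$, with $r\in\mathcal R$ and constants $b,b'$. A frame \emph{realizes} $\Lambda$ if the constants can be interpreted so that all these atoms hold. The ABox $\mathcal A_\Lambda$ contains $A(a)$ and, for each $r(b,b')\in\Lambda$, the assertions
\[
N(b),\quad N(b'),\quad H(\hat b),\quad h(b,\hat b),\quad r(\hat b,b').
\]
Here $a$ and the $\hat b$ are new individual names. Let $K_{\Theta,\Lambda}$ be the KB with TBox $\mathcal T_\Theta$, empty RBox and ABox $\mathcal A_\Lambda$.

The following lemma will prevent a preferred model from changing the roles.

\begin{lemma}\label{lem:pin}
Let $r$ be a tame relation on a set $\Delta$ with $|\Delta|\le2^{\aleph_0}$. There is a countable family $\mathcal U$ of subsets of $\Delta$ with the following property. If $r'\subseteq\Delta\times\Delta$, and for every $x$ the sets $r'(x)$ and $r(x)$ meet the same members of $\mathcal U$, then $r'=r$.
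\end{lemma}
\begin{proof}
Label the blocks with distinct infinite binary sequences, and number the elements of each block with distinct natural numbers. For each $n$, put in $\mathcal U$ the set of elements with number $n$. For each $n$ and $i\in\{0,1\}$, put in $\mathcal U$ the set of elements whose block has digit $i$ at place $n$.

Let $y\in r'(x)$. Then $r(x)$ contains an element $y'$ with the same number as $y$. For each $n$, it also contains an element whose block agrees with the block of $y$ at place $n$. As $r(x)$ lies in the block of $y'$, the blocks of $y$ and $y'$ agree at every place. So $y=y'$, and $r'\subseteq r$. Conversely, let $y\in r(x)$. Then $r'(x)$ contains an element with the number of $y$. That element lies in $r(x)$, so it is $y$. \qed
\end{proof}

\begin{proposition}\label{prop:kb}
Let $K=K_{\Theta,\Lambda}$.
\begin{enumerate}
\item[(a)] If a fix-minimal model of $K$ falsifies $\tau(a)$, then some frame avoids $\Theta$ and realizes $\Lambda$.
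\item[(b)] If a frame $\F$ avoids $\Theta$ and realizes $\Lambda$, then a fix-minimal canonical model of $K$ falsifies $\tau(a)$. If $\F$ is tame, this model can be chosen minimal.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\M=\langle\Delta,<,\cdot^I\rangle$ be a fix-minimal model in which $a^I$ has positive rank. Call an element \emph{sorted} if it belongs to some sort. By \eqref{k3} and $A(a)$, all instances of $A$ have positive rank. By \eqref{k4}, so do all sorted elements.

Let $j$ be a mode, and let $X\subseteq N^I\cup H^I\cup\bigcup_LS_L^I$. Define $\M_{j,X}$ from $\M$ by giving rank $0$ to the unsorted elements and to $X\cup A^I\cup G_j^I$, and rank $1$ to all other elements. Then $\M_{j,X}\pfix\M$. This interpretation satisfies the ABox, \eqref{k1}, \eqref{k2} and \eqref{k3}. By \eqref{k2}, it also satisfies \eqref{k4} and \eqref{k5}. By \eqref{k1}, the concept $\On_{j'}$ is empty in it for $j'\ne j$. It satisfies \eqref{k7} if $X$ meets every required sort of $j$. Since it cannot be a model of $K$, we have:
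\begin{quote}
$(\dagger)$ There are no $j$ and $X$ such that $X$ meets every required sort of $j$ and $\M_{j,X}$ satisfies $\Gamma_j$.
\end{quote}
Put $H[x]=h^I(x)\cap H^I$, and $S_L[x]=c_Y^I(x)\cap S_L^I$ for $L\in\{Y,\neg Y\}$. The sets $S_L[x]$ are nonempty by \eqref{k2}. We claim that
\begin{equation}\label{eq:flag}
x\in N^I\text{ and }z\in S_L[x]\quad\text{imply}\quad H[z]=H[x].
\end{equation}
Indeed, if $w\in H[z]\setminus H[x]$, then $j=(L,1)$ and $X=\{x,w\}$ contradict $(\dagger)$. If $w\in H[x]\setminus H[z]$, then $j=(L,2)$ and $X=\{x,z,w\}$ contradict $(\dagger)$.

Define a frame $\F$ on $W=\{H[x]:x\in N^I\}$ by
\[
r^\F=\{(H[x],H[y]) : x,y\in N^I\text{ and }(w,y)\in r^I\text{ for some }w\in H[x]\}.
\]
Since $\M$ satisfies the ABox, $W$ is nonempty and $\F$ realizes $\Lambda$ through $b\mapsto H[b^I]$.

Suppose that $\F$ admits some $\theta\in\Theta$, with a valuation $v$ defined on all variables. Let
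\[
X=\bigcup\{S_L[x] : L\text{ a literal},\ x\in N^I,\ H[x]\in L^v\}.
\]
We show that, in $\M_{\theta,X}$, a node $x\in N^I$ belongs to $L^*$ iff $H[x]\in L^v$. If $H[x]\in L^v$, then the nonempty set $S_L[x]$ is contained in $X$. Conversely, let $z\in S_L[x]\cap X$. As sorts are disjoint, $z\in S_L[y]$ for some node $y$ with $H[y]\in L^v$. By \eqref{eq:flag}, $H[x]=H[z]=H[y]$.

By the definition of $r^\F$, it follows that a node $x$ belongs to $\dia{r}L^*$ iff $H[x]\in(\exists r.L)^v$. Hence $\M_{\theta,X}$ satisfies $\Gamma_\theta$. Moreover, $X$ meets $S_Y^I$ whenever $Y^v\ne\emptyset$. This contradicts $(\dagger)$, so $\F$ avoids $\Theta$.

\smallskip\noindent
(b) We construct a model $\M$. Its domain $\Delta$ consists of:
\begin{itemize}
\item an element $d_B$ of sort $B$, for each $d\in W$ and each $B$ among $N$, $H$ and the $S_L$;
\item one element $e$ of sort $A$, and one element $e_j$ of sort $G_j$ for each mode $j$;
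\item unsorted elements $o_1,o_2,\dots$
\end{itemize}
Sorted elements have rank $1$, and the $o_n$ have rank $0$. Fix a point of $W$. Say that $d_B$ \emph{lies over} $d$, and that $e$, the $e_j$ and the $o_n$ lie over the fixed point. For $x$ lying over $d$, put
\[
g_0^I(x)=\{e\},\quad g^I(x)=\{e_j:j\in J\},\quad h^I(x)=\{d_H\},\quad c_Y^I(x)=\{d_{S_Y},d_{S_{\neg Y}}\}.
\]
For $r\in\mathcal R$, put $r^I=\{(d_H,d'_N):(d,d')\in r^\F\}$. Let $a^I=e$. If the constant $b$ denotes $d$ in the realization of $\Lambda$, let $b^I=d_N$ and $\hat b^I=d_H$. For now, all other names are interpreted arbitrarily.

The ABox and \eqref{k1}--\eqref{k3} hold in $\M$. No sorted element has rank $0$, so \eqref{k4}--\eqref{k7} hold vacuously. Thus $\M$ is a model of $K$ and falsifies $\tau(a)$.

To see that $\M$ is canonical, observe that every existential restriction in $K$ outside \eqref{k2} contains $\tau$. So each non-extended subconcept of $K$ is a conjunction of sorts, $\top$, $\bot$ and existential restrictions from \eqref{k2}. These restrictions hold of every element in every model of $K$. Hence the members of $\mathcal S$ to which an element belongs are determined by its sort, or by its being unsorted. All these cases occur in $\M$.

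Next we prove the following claim.
\begin{quote}
$(\ddagger)$ No model $\M'\prec\M$ of $\mathcal T_\Theta$ agrees with $\M$ on the roles $g_0$, $g$, $h$, $c_Y$ and $r\in\mathcal R$.
\end{quote}
Suppose that $\M'$ is such a model, and let $X$ be the set of sorted elements of rank $0$ in $\M'$. Then $X\ne\emptyset$. By \eqref{k4}, $e\in X$. By \eqref{k5}, $e_j\in X$ for some mode $j$. So $\On_j$ holds everywhere. By \eqref{k6} and \eqref{k7}, $\M'$ satisfies $\Gamma_j$, and $X$ meets every required sort of $j$. There are three cases.
\begin{itemize}
\item If $j=(L,1)$, take $d_N\in X$. The first inclusion of $\Gamma_j$ gives $d_H\in X$. Then $d_N$ violates the second.
\item If $j=(L,2)$, take $d_N\in X$. The first inclusion gives $d_{S_L},d_H\in X$. Again $d_N$ violates the second.
\item If $j=\theta\in\Theta$, then for all $d$ and $Y$ exactly one of $d_{S_Y}$ and $d_{S_{\neg Y}}$ is in $X$. Put $Y^v=\{d:d_{S_Y}\in X\}$. Then $d_N$ belongs to $L^*$ iff $d\in L^v$, and to $\dia{r}L^*$ iff $d\in(\exists r.L)^v$. So $v$ satisfies the inclusions of $\theta$ and makes its required variables nonempty. But $\F$ avoids $\Theta$.
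\end{itemize}
This proves $(\ddagger)$, and hence $\M$ is fix-minimal.

Finally, let $\F$ be tame. Then $|\Delta|\le2^{\aleph_0}$, and the finitely many roles listed in $(\ddagger)$ are tame in $\M$. Let $U_1,U_2,\dots$ enumerate all the sets given for these roles by Lemma~\ref{lem:pin}. Writing $o_0=e$, put
\[
s^I=\{(o_{n+1},o_n):n\ge0\},\qquad (s')^I=\{(x,o_n):n\ge1,\ x\in U_n\}.
\]
The non-extended concept $C_n=\exists s'.(\exists s.)^nA$ then has extension $U_n$. Any $\M'\prec\M$ agrees with $\M$ on $C_n$ and on $\exists r.C_n$, for all $n$ and all roles $r$. By Lemma~\ref{lem:pin}, it agrees with $\M$ on the roles listed in $(\ddagger)$. So it is not a model of $K$, and $\M$ is minimal. \qed
\end{proof}

\subsection{The degree of minimal entailment}

It remains to choose the sentence $\varphi$. Below, a unary predicate $P(x)$ stands for a binary atom $P(x,x)$.

\begin{theorem}\label{thm:main}
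Instance checking under minimal entailment in $\sroelrt$ is $\Pi^2_2$-complete. Moreover, there is a fixed $\elbot$ TBox $\mathcal T$ with typicality such that it is $\Pi^2_2$-hard to decide, given an ABox $\mathcal A$ of atomic assertions, whether $(\mathcal T,\emptyset,\mathcal A)\cmin\tip(\top)(a)$.
\end{theorem}
\begin{proof}
The upper bound is in Proposition~\ref{prop:upper}. For the lower bound, let
\[
Q=\{m:\exists\mathcal X\,\forall\mathcal Y\,\eta(m,\mathcal X,\mathcal Y)\}
\]
be $\Sigma^2_2$-complete. Take unary predicates $\rn{Num},\rn{Zero},\rn{Arg},\rn{X}$ and binary predicates $\rn{succ},\rn{mem}$. Let $\varphi$ be the conjunction of the following statements about a structure with domain $W$.
\begin{enumerate}
\item $\rn{Zero}$ and $\rn{succ}$ are a singleton and a function on $\rn{Num}$ satisfying the second-order Peano axioms.
\item $x\mapsto\rn{mem}(x)$ is a bijection from $W$ onto $\mathcal P(\rn{Num})$.
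\item For all ternary relations that are graphs of operations on $\rn{Num}$ satisfying the recursion equations for $+$ and $\cdot$, for all $\mathcal Y\subseteq W$, and for all $m\in\rn{Num}\cap\rn{Arg}$, the formula $\eta(m,\rn{X},\mathcal Y)$ holds. Here sets of numbers are represented by elements of $W$ through $\rn{mem}$.
\end{enumerate}
Each statement is universal second-order, so $\varphi$ can be written in that form. Let
\[
\Lambda_m=\{\rn{Zero}(b_0),\ \rn{succ}(b_0,b_1),\dots,\rn{succ}(b_{m-1},b_m),\ \rn{Arg}(b_m)\}.
\]
Then $m\in Q$ iff some model of $\varphi$ realizes $\Lambda_m$. Such a model has cardinality $2^{\aleph_0}$. It can be chosen tame, since $\rn{Num}$ is countable and the unary predicates need only loops. Let $\Theta$ be given by Proposition~\ref{prop:tests}. It does not depend on $m$. We show that $m\in Q$ iff $K_{\Theta,\Lambda_m}\not\cmin\tau(a)$.

($\Rightarrow$) By Proposition~\ref{prop:tests}(b), some tame frame avoids $\Theta$ and realizes $\Lambda_m$. By Proposition~\ref{prop:kb}(b), a minimal canonical model falsifies $\tau(a)$.

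($\Leftarrow$) A minimal model is fix-minimal. By Proposition~\ref{prop:kb}(a), some frame avoids $\Theta$ and realizes $\Lambda_m$. By Proposition~\ref{prop:tests}(a) it satisfies $\varphi$, so $m\in Q$. \qed
\end{proof}

\begin{corollary}
There is an $\elbot$ KB $K$ with typicality for which ZFC proves that $K\cmin\tip(\top)(a)$ is equivalent to the Continuum Hypothesis.
\end{corollary}
\begin{proof}
The Continuum Hypothesis holds iff $\mathcal P(\mathbb N)$ has a linear order in which every element has countably many predecessors. A set of numbers can code an enumeration of these predecessors. So the negation of the hypothesis has the form $\forall\mathcal Y\,\eta$. Apply the construction above to this $\eta$, with $m=0$. \qed
\end{proof}

When roles are fixed, tameness is not needed and frames of any size can be used.

\begin{theorem}\label{thm:fix}
Instance checking under $\cfix$ in $\sroelrt$ is many-one equivalent to validity in second-order logic. Hardness holds for $\elbot$ KBs with typicality and empty RBox, with the query $\tip(\top)(a)$.
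\end{theorem}
\begin{proof}
One reduction is in Proposition~\ref{prop:upper}. For the other, we reduce satisfiability of a second-order sentence $\sigma$ to non-entailment. We may assume that $\sigma$ has no non-logical symbols, and that all its second-order variables are relation variables of one arity $d$.

We first pass to a universal sentence by the classical power set method \cite{Hi55}. Take a unary predicate $\rn{Base}$ and binary predicates $\rn{mem},\rn{a}_1,\dots,\rn{a}_d$. Let an element $x$ code the relation
\[
R_x=\Big\{\bar u\in\rn{Base}^d:\exists z\,\Big(\rn{mem}(x,z)\wedge\bigwedge_i\rn{a}_i(z,u_i)\Big)\Big\}.
\]
Let $\varphi$ say that $\rn{Base}$ is nonempty, that every $d$-ary relation on $\rn{Base}$ is some $R_x$, and that $\sigma$ holds when individual variables range over $\rn{Base}$ and relation variables over the $R_x$. The last statement is first-order, so $\varphi$ is universal second-order.

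A model of $\varphi$ gives a model of $\sigma$ on $\rn{Base}$. A model of $\sigma$ of size $\mu$ gives a model of $\varphi$ of size $2^\lambda$, where $\lambda=\max(\mu,\aleph_0)$. Take $\Theta$ from Proposition~\ref{prop:tests} and $\Lambda=\{\rn{Base}(b)\}$. By Propositions~\ref{prop:tests} and~\ref{prop:kb}, $\sigma$ is satisfiable iff $K_{\Theta,\Lambda}\not\cfix\tau(a)$. \qed
\end{proof}

\section{Minimal entailment for simple knowledge bases}\label{sec:simple}

The KBs of Section~\ref{sec:lower} use $\tip$ under existential restrictions. Call a KB \emph{flat} if $\tip$ occurs neither under an existential restriction nor in the RBox. Simple KBs are flat, and they remain so if assertions $\tip(C)(a)$ are added.

\begin{proposition}\label{prop:flat}
For flat KBs and arbitrary queries, $\cmin$ and $\cfix$ coincide and are recursively enumerable.
\end{proposition}
\begin{proof}
Let $K$ be flat. Whether its axioms containing $\tip$ hold depends only on the ranks, the individuals and the extensions of non-extended concepts. So, if $\M'\prec\M$ are models of $K$, then $\M$ equipped with the ranks of $\M'$ is a model too. Hence minimal and fix-minimal models coincide.

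Next we show that the consistent subsets of $\mathcal S$ can be computed. Consider $\{C_1,\dots,C_m,\neg D_1,\dots,\neg D_l\}$, and put $C=\top\sqcap C_1\sqcap\dots\sqcap C_m$ and $D_0=\bot$. We claim that this set is consistent iff none of the inclusions $C\sqsubseteq D_i$, $0\le i\le l$, is rationally entailed. The latter condition is decidable, as recalled in Section~\ref{sec:logic}.

One direction of the claim is immediate. For the other, take models $\M_0,\dots,\M_l$ of $K$, where $\M_i$ has an instance $x_i$ of $C$ outside $D_i$. By Lemma~\ref{lem:rank} we may assume that their ranks are finite. Form their direct product, and rank a tuple by the sum of the ranks of its components. By induction, each extended concept denotes the product of its extensions. For $\tip(C')$, this holds because a sum is least exactly when each summand is least. So the product is a model of $K$, and $(x_0,\dots,x_l)$ is the required common instance.

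We can now express $K\not\cmin F$ as first-order satisfiability. Represent the ranks $0,\dots,t$ by unary predicates, as Lemma~\ref{lem:rank} permits. Being a canonical model of $K$ that falsifies $F$ is then expressed by a computable first-order sentence. Fix-minimality says that no lower ranking satisfies the axioms containing $\tip$. If the non-extended concepts in those axioms are regarded as unary predicates, this is a monadic second-order sentence over unary predicates and constants only. Every such sentence is effectively equivalent to a first-order sentence with equality \cite{Be22}. Substitute the first-order definitions of the concepts into it. We obtain a computable first-order sentence that is satisfiable iff $K\not\cmin F$. The completeness theorem gives the result. \qed
\end{proof}

For the lower bounds, we use the query to impose a disjunction on all elements reached along a given path.

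\begin{lemma}\label{lem:simple}
Let $K_0$ be a KB without typicality, with an $\elbot$ TBox, an RBox of axioms $r\sqsubseteq s$ and $r\circ r'\sqsubseteq s$, and an ABox $\{A(a)\}$. Let $P_1,\dots,P_m$ be concept names, and let $Z$ be a further name not occurring in $K_0$. Obtain the simple KB $K$ by adding $\tip(P_i)\sqsubseteq Z$ for $1\le i\le m$. Then
\[
K\not\cmin(\exists r_1.\cdots\exists r_l.\tip(\top))(a)
\]
iff $K_0$ has a model in which every element reached from $a$ along $r_1,\dots,r_l$ belongs to some $P_i$.
\end{lemma}
\begin{proof}
($\Rightarrow$) In a minimal model, an element outside all the $P_i$ has rank $0$, since giving it rank $0$ changes no $\tip(P_i)$. If the query is false, all the elements reached have positive rank. So each belongs to some $P_i$.

($\Leftarrow$) Take the disjoint union of the given model and of further models of $K_0$, one realizing each consistent subset of $\mathcal S\setminus\{Z,\neg Z\}$. Then take two disjoint copies of this union. Interpret $Z$ as the whole second copy, and $a$ as in the given model inside the first copy. Disjoint unions preserve the axioms of $K_0$. Give rank $1$ to the elements of the first copy that belong to some $P_i$, and rank $0$ to all other elements.

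The typical instances of $P_i$ are its instances in the second copy, so this is a model of $K$. It is canonical, because $Z$ occurs in no members of $\mathcal S$ other than $Z$ and $\neg Z$. It is minimal, because an instance of $P_i$ outside $Z$ has positive rank in every model of $K$. All elements reached from $a$ have rank $1$, so the query is false. \qed
\end{proof}

\begin{theorem}\label{thm:simple}
Consider instance checking under minimal entailment for simple KBs, with arbitrary extended concepts in queries.
\begin{enumerate}
\item[(a)] The problem is $\Sigma^0_1$-complete. Hardness holds for $\elbot$ with (not necessarily regular) role chains, one defeasible inclusion, and queries $(\exists r.\tip(\top))(a)$.
\item[(b)] The problem is \textsc{PSpace}-hard for $\elbot$ KBs with empty RBox, one role name and two defeasible inclusions, and queries $((\exists r.)^l\tip(\top))(a)$.
\end{enumerate}
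\end{theorem}
\begin{proof}
(a) The upper bound is Proposition~\ref{prop:flat}. For hardness, we adapt the encoding of grammars by role inclusions from \cite{BGM98}. It is $\Sigma^0_1$-complete to decide whether two context-free grammars in Chomsky normal form generate a common nonempty word \cite{BPS61}. Take two such grammars over an alphabet $\Sigma$, with disjoint sets of nonterminals, start symbols $s_1,s_2$ and languages $\mathcal L_1,\mathcal L_2\subseteq\Sigma^+$. Use all terminals and nonterminals as role names.

The RBox of $K_0$ contains $c\sqsubseteq x$ for each production $x\to c$, and $y\circ z\sqsubseteq x$ for each production $x\to yz$. Its ABox is $\{A(a)\}$, and its TBox is
\[
\top\sqsubseteq\exists c.\top\quad(c\in\Sigma),\qquad A\sqcap\exists s_2.P\sqsubseteq\bot .
\]
Suppose that $w\in\mathcal L_1\cap\mathcal L_2$. In every model of $K_0$ there is a $w$-path from $a$. Its end is both an $s_1$-successor and an $s_2$-successor of $a$. Hence some $s_1$-successor of $a$ is outside $P$.

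Suppose instead that $\mathcal L_1\cap\mathcal L_2=\emptyset$. Take the domain $\Sigma^*$, and interpret each symbol $x$ as $\{(u,uw):x\text{ derives }w\}$. Let $a$ denote the empty word, let $A$ hold only there, and let $P$ denote $\mathcal L_1$. This is a model of $K_0$ in which all $s_1$-successors of $a$ belong to $P$.

By Lemma~\ref{lem:simple}, $K_0$ with $\tip(P)\sqsubseteq Z$ minimally entails $(\exists s_1.\tip(\top))(a)$ iff the two languages intersect.

\smallskip\noindent
(b) We use the familiar encoding of quantified Boolean formulas by trees \cite{La77}. Let $\Phi$ have quantified variables $y_1,\dots,y_n$, in this order, and a matrix in conjunctive normal form with no variable repeated in a clause. Take concept names $A_0,\dots,A_n$, $B_1,\dots,B_n$, $P_0$ and $P_1$. For $b\in\{0,1\}$, abbreviate
\[
V_i^b=(\exists r.)^{n+1-i}(B_i\sqcap P_b).
\]
The ABox of $K_0$ is $\{A_0(a)\}$. Its TBox contains
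\begin{align*}
&A_{i-1}\sqsubseteq\exists r.(A_i\sqcap V_i^0)\sqcap\exists r.(A_i\sqcap V_i^1)&&\text{if $y_i$ is universal},\\
&A_{i-1}\sqsubseteq\exists r.(A_i\sqcap(\exists r.)^{n+1-i}B_i)&&\text{if $y_i$ is existential},\\
&A_0\sqcap\exists r.(E_1^\gamma\sqcap\exists r.(E_2^\gamma\sqcap\dots\exists r.E_n^\gamma))\sqsubseteq\bot&&\text{for each clause $\gamma$}.
\end{align*}
Here $E_i^\gamma=A_i\sqcap V_i^b$ if $\gamma$ has a literal on $y_i$ which is false under the value $b$, and $E_i^\gamma=A_i$ if $y_i$ does not occur in $\gamma$.

Suppose that, in a model of $K_0$, every element reached from $a$ in exactly $n+1$ steps belongs to $P_0$ or $P_1$. We play the evaluation game for $\Phi$ along a path from $a$. For a universal $y_i$ with value $b_i$, move to a successor in $A_i\sqcap V_i^{b_i}$. For an existential $y_i$, move to a successor given by the second inclusion. Its witness for $B_i$ is reached from $a$ in $n+1$ steps. So this successor belongs to $V_i^{b_i}$ for some $b_i$, and we choose that value. By the third inclusion, the values $b_1,\dots,b_n$ falsify no clause. Hence $\Phi$ is true.

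Conversely, let $\Phi$ be true. Take the tree of a winning strategy, with root $a$, edge relation $r$, and $A_i$ denoting level $i$. To each node at level $i\ge1$ attach a new path of length $n+1-i$. Put its end in $B_i$ and in $P_b$, where $b$ is the value of $y_i$ at that node. The node then belongs to $V_i^{b'}$ iff $b'=b$. This gives a model of $K_0$ in which every element at depth $n+1$ belongs to $P_0$ or $P_1$.

By Lemma~\ref{lem:simple}, $\Phi$ is false iff $K_0$, with $\tip(P_0)\sqsubseteq Z$ and $\tip(P_1)\sqsubseteq Z$, minimally entails $((\exists r.)^{n+1}\tip(\top))(a)$. The reduction is polynomial. \qed
\end{proof}

\section{Related Work}

The closest result is the $\Pi^P_2$ lower bound of Giordano and Theseider Dupr\'e \cite{GTD18}, obtained from minimal entailment for positive disjunctive programs \cite{EG95}. Their reduction already uses rank $0$ as a truth value, and it relies on the universal role. In \cite{GTD16} the same authors introduce the $\tip$-minimal semantics, which minimizes the ranks of finitely many concepts instead of the ranks of all elements. They prove it $\Pi^P_2$-complete. Theorem~\ref{thm:main} shows that the two semantics are very far apart computationally. Free occurrences of typicality in the propositional case are studied by Booth et al.\ \cite{BCMV19}.

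Work on rational closure has mostly sought efficient procedures for defeasible inclusions of the simple form. Minimal canonical models characterize rational closure in $\mathcal{ALC}$ \cite{GGOP15}. Casini, Straccia and Meyer \cite{CSM19} give a polynomial algorithm for nominal safe $\mathcal{ELO}_\bot$. Bonatti \cite{Bo19} extends rational closure to DLs without the disjoint model union property, and Casini and Straccia \cite{CS26} treat query answering in DL-Lite. Our lower bounds do not conflict with these results, since they use typicality under existential restrictions in the KB or in the query.

Undecidability is known for other forms of minimization. For circumscription with fixed roles, it was shown for $\mathcal{ALC}$ in \cite{BLW09} and for $\mathcal{EL}$ in \cite{BFS11}. Di Stefano, Mani\`ere, Ortiz and \v{S}imkus \cite{DMOS25} prove it for $\mathcal{EL}$ when all predicates are minimized. Schlipf \cite{Sc87} proved $\Pi^1_2$-completeness for first-order circumscription over countable models. These results concern different preference relations, and they involve no canonicity requirement. In our setting concept names cannot vary, roles are not explicitly fixed, and every consistent combination of concepts must be realized.

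Our proofs use several known ideas. Expressing a universal quantifier by the absence of a smaller model is the saturation technique of Eiter and Gottlob \cite{EG95}, also used in \cite{DMOS25}. Encoding second-order logic in frame conditions is due to Thomason \cite{Th75}. Simulating many propositional variables by one, through auxiliary successors, is common in modal logic \cite{Ha95}. The parts specific to minimal entailment are the construction of Proposition~\ref{prop:kb} and the matching cardinality bound of Lemma~\ref{lem:small}.

\section{Conclusions}

We have shown that instance checking under minimal entailment in $\sroelrt$ is $\Pi^2_2$-complete, already for a fixed $\elbot$ TBox with free occurrences of typicality. Hence it has no sound and complete effective calculus. If roles are fixed during minimization, the problem is equivalent to second-order validity. For flat KBs, and so for simple ones, the two semantics coincide and entailment is recursively enumerable. It remains undecidable for simple KBs when arbitrary role chains and nested queries are allowed.

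Two questions on simple KBs are not settled here. For empty or regular RBoxes we have given only a \textsc{PSpace} lower bound. Also, our lower bounds for simple KBs do not cover queries restricted to the forms $C(a)$ and $\tip(C)(a)$ with $C$ non-extended.

\begin{thebibliography}{99}

\bibitem{BGM98} M. Baldoni, L. Giordano, A. Martelli. A tableau calculus for multimodal logics and some (un)decidability results. In \emph{TABLEAUX}, 1998.

\bibitem{BPS61} Y. Bar-Hillel, M. Perles, E. Shamir. On formal properties of simple phrase structure grammars. \emph{Z. Phonetik, Sprachwiss. Kommunikationsforsch.} 14, 1961.

\bibitem{Be22} H. Behmann. Beitr\"age zur Algebra der Logik, insbesondere zum Entscheidungsproblem. \emph{Math. Ann.} 86, 1922.

\bibitem{Bo19} P. A. Bonatti. Rational closure for all description logics. \emph{Artif. Intell.} 274, 2019.

\bibitem{BFS11} P. A. Bonatti, M. Faella, L. Sauro. Defeasible inclusions in low-complexity DLs. \emph{J. Artif. Intell. Res.} 42, 2011.

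\bibitem{BLW09} P. A. Bonatti, C. Lutz, F. Wolter. The complexity of circumscription in DLs. \emph{J. Artif. Intell. Res.} 35, 2009.

\bibitem{BCMV19} R. Booth, G. Casini, T. Meyer, I. Varzinczak. On rational entailment for Propositional Typicality Logic. \emph{Artif. Intell.} 277, 2019.

\bibitem{BHM08} K. Britz, J. Heidema, T. Meyer. Semantic preferential subsumption. In \emph{KR}, 2008.

\bibitem{CS10} G. Casini, U. Straccia. Rational closure for defeasible description logics. In \emph{JELIA}, 2010.

\bibitem{CS26} G. Casini, U. Straccia. Tractable reasoning and conjunctive query answering for defeasible DL-Lite under rational closure. arXiv:2606.24279, 2026.

\bibitem{CSM19} G. Casini, U. Straccia, T. Meyer. A polynomial time subsumption algorithm for nominal safe $\mathcal{ELO}_\bot$ under rational closure. \emph{Inf. Sci.} 501, 2019. arXiv:1802.08201.

\bibitem{DMOS25} F. Di Stefano, Q. Mani\`ere, M. Ortiz, M. \v{S}imkus. Minimal model reasoning in description logics: Don't try this at home! In \emph{KR}, 2025. arXiv:2508.05350.

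\bibitem{EG95} T. Eiter, G. Gottlob. On the computational cost of disjunctive logic programming: Propositional case. \emph{Ann. Math. Artif. Intell.} 15, 1995.

\bibitem{GGOP15} L. Giordano, V. Gliozzi, N. Olivetti, G. L. Pozzato. Semantic characterization of rational closure: From propositional logic to description logics. \emph{Artif. Intell.} 226, 2015.

\bibitem{GTD16} L. Giordano, D. Theseider Dupr\'e. ASP for minimal entailment in a rational extension of SROEL. \emph{Theory Pract. Log. Program.} 16, 2016. arXiv:1608.02450.

\bibitem{GTD18} L. Giordano, D. Theseider Dupr\'e. Defeasible reasoning in $\mathcal{SROEL}$: from rational entailment to rational closure. arXiv:1803.08885, 2018.

\bibitem{Ha95} J. Y. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. \emph{Artif. Intell.} 75, 1995.

\bibitem{Hi55} J. Hintikka. Reductions in the theory of types. \emph{Acta Philos. Fennica} 8, 1955.

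\bibitem{Kr10} M. Kr\"otzsch. Efficient inferencing for OWL EL. In \emph{JELIA}, LNAI 6341, pp. 234--246, 2010.

\bibitem{La77} R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM J. Comput.} 6, 1977.

\bibitem{LM92} D. Lehmann, M. Magidor. What does a conditional knowledge base entail? \emph{Artif. Intell.} 55, 1992.

\bibitem{Sc87} J. S. Schlipf. Decidability and definability with circumscription. \emph{Ann. Pure Appl. Logic} 35, 1987.

\bibitem{Th75} S. K. Thomason. Reduction of second-order logic to modal logic. \emph{Z. Math. Logik Grundlagen Math.} 21, 1975.

\end{thebibliography}

\end{document}
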